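\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\gB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\herm}{h_{\mathrm{ERM}}}
\newcommand{\serm}{\sigma_{\mathrm{ERM}}}

\title{A Short Proof of the Risks of Invariant Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Invariant Risk Minimization (IRM; \citealp{arjovsky}) looks for features on which one classifier is optimal in every training environment. \citet{rrr} showed that a non-linear predictor can have an exponentially small IRM penalty, agree with the invariant predictor on almost all training data, and still fail exactly as Empirical Risk Minimization does once the distribution shifts. In this paper we give a simpler proof of their theorem. One comparison of two Gaussian densities replaces the four lemmas behind their penalty bound. The resulting bound is explicit, and it removes both a factor of the dimension and a factor exponential in the variance. We also prove their linear theorem in two paragraphs. The printed statements need a few small corrections, and we show by counterexample that these are necessary.
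\end{abstract}

\section{Introduction}

A classifier is often deployed on data that differ from the data it was trained on. Empirical Risk Minimization (ERM) uses every correlation that lowers the training loss, so it can do very badly when one of those correlations changes sign. Invariant prediction \citep{peters} tries to avoid this by collecting data from several environments and keeping only the relationships they share. IRM \citep{arjovsky} carries this idea over to learned representations.

\citet{rrr}, henceforth RRR, examined IRM in a Gaussian latent variable model. Their main theorem (Theorem 6.1, stated in full as Theorem D.3) concerns non-linear featurizers. It exhibits a predictor that the IRM penalty can barely tell apart from the invariant one, but that coincides with ERM away from the training environments. The construction is simple, and most of the work goes into bounding the penalty. RRR reduce the gradient to a vector of conditional expectations (Lemma D.1) and apply sub-exponential concentration (Lemma F.3). They then compare a Gaussian conditioned to leave a ball with one-dimensional truncated Gaussians (Lemma F.4), and estimate the resulting ratio of density to tail (Lemma F.5).

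In this work we show that none of these four steps is needed. Outside a ball, a Gaussian density is at most an exponentially small multiple of a wider Gaussian density. This single inequality bounds both how often the predictor differs from the invariant one and how large the difference is on average. The penalty is controlled by that average difference. The complete proof, in Appendix~\ref{app:nonlinear}, takes about a page and uses no result of RRR. We also give a short proof of their linear result (Theorem 5.1).

\section{Related work}

The only proof of the non-linear theorem that we know of is the original. \citet{xu} adapt the construction to a related failure case, and invoke Theorem D.3 of RRR for the penalty. We keep three things from RRR: the predictor, which switches behavior on a union of balls; the halfspace bound on the test probability of a ball; and the calculation of the ERM risk. Our contribution is the treatment of the training environments.

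The tools for that treatment are familiar. \citet{arjovsky} observed that a predictor can be represented by a one-dimensional feature. The link between calibration and invariance is developed by \citet{wald}, and the vanishing of the penalty at the invariant predictor is part of Proposition 4.1 of RRR. Our density comparison is the exponential tilting that underlies the Chernoff bound (see \citealp{blm}), applied to a general integrand. Other studies of the penalty address different questions: \citet{kamath} show that it can miss the intended invariance, and \citet{ahuja} analyze its sample complexity.

In the linear regime, \citet{wald} and \citet{chen} treat general covariances, and \citet{wang} recover the invariant features by other algorithms. Our argument starts from the same optimality equation as Lemma C.3 of RRR. Our non-degeneracy condition is a spanning condition in the spirit of \citet{arjovsky} and \citet{wald}.

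\section{Model and Informal Results}

We use the model of RRR. There are $E$ training environments, indexed by $e$. In each, the label $y\in\{\pm1\}$ equals $1$ with probability $\eta\in(0,1)$. Given $y$, the \emph{invariant} and \emph{environmental} features are independent, with
\[
z_c\sim\gN(y\mu_c,\sigma_c^2I_{d_c}),\qquad z_e\sim\gN(y\mu_e,\sigma_e^2I_d).
\]
All variances are positive, and only $\mu_e$ and $\sigma_e$ depend on the environment. We write $d$ for the dimension that RRR call $d_e$. The learner sees $x=f(z_c,z_e)$ with $f$ injective, so we may define functions of $x$ directly on the latents.

A predictor consists of a featurizer $\Phi$ and a classifier $\hat\beta$, and its \emph{logit} is $\hat\beta^T\Phi(x)$. Two predictors agree at an input if their logits are equal there. Throughout, $S(t)=1/(1+e^{-t})$, $Y=\one\{y=1\}$, $F$ is the standard normal distribution function, and $\|\cdot\|$ is the Euclidean norm.

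\begin{definition}
Let $\beta_c=2\mu_c/\sigma_c^2$ and $\beta_0=\log\frac{\eta}{1-\eta}$. The \emph{optimal invariant predictor} and the \emph{ERM-optimal predictor} have logits
\[
h^*=\beta_c^Tz_c+\beta_0,\qquad \herm=h^*+b^Tz_e,
\]
where $b$ minimizes the average logistic risk of $h^*+b^Tz_e$ over the training environments. RRR denote $b$ by $\beta_{e;\mathrm{ERM}}$.
\end{definition}

The two results can be summarized as follows.

\begin{theorem}[Informal, Linear]
With more than $d$ non-degenerate environments, every linear featurizer that is feasible for IRM ignores $z_e$. With at most $d$, some feasible featurizer uses $z_e$ and has lower training risk than $h^*$.
\end{theorem}

\begin{theorem}[Informal, Non-linear]
Some predictor has a penalty exponentially small in $d$ and equals $h^*$ on almost all training inputs, yet equals $\herm$ on almost all inputs from any distant environment. If the environmental correlations are reversed there, it is almost always wrong.
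\end{theorem}

\section{Background on IRM}

\paragraph{The IRM objective.}
Let $\gR^e(\Phi,\hat\beta)=\E\log(1+e^{-y\hat\beta^T\Phi(x)})$ be the logistic risk in environment $e$. IRM minimizes the average risk over \emph{feasible} pairs, meaning those where $\hat\beta$ minimizes $\gR^e(\Phi,\cdot)$ for every $e$. The penalized version drops this constraint and adds a multiple of $\frac1E\sum_e\|\nabla_{\hat\beta}\gR^e\|^2$, where
\begin{equation}\label{eq:grad}
\nabla_{\hat\beta}\gR^e(\Phi,\hat\beta)=\E\big[(S(\hat\beta^T\Phi)-Y)\,\Phi\big].
\end{equation}

\paragraph{Gaussian features.}
Suppose $u\mid y\sim\gN(ym,\Sigma)$ with $m$ in the range of $\Sigma$. The two class densities on that range have log-ratio $2m^T\Sigma^+u$, where $\Sigma^+$ is the pseudoinverse. Hence
\begin{equation}\label{eq:odds}
\E[Y\mid u]=S(w^Tu+\beta_0)\ \text{ a.s.}\quad\Longleftrightarrow\quad \Sigma w=2m.
\end{equation}
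The true log-odds is the almost surely unique minimizer of logistic risk among functions of $u$. The optimal affine classifiers on $u$ are therefore exactly the pairs $(w,\beta_0)$ with $\Sigma w=2m$. Taking $u=z_c$ shows that $h^*$ is calibrated in every environment:
\begin{equation}\label{eq:cal}
\E[Y\mid z_c]=S(h^*).
\end{equation}

\section{The Threshold for IRM in the Linear Regime}
\label{sec:linear}

In this section $f$ and $\Phi$ are linear, so $\Phi=Az_c+Bz_e$, and the classifier includes an intercept.

\begin{definition}\label{def:nd}
The environments are \emph{non-degenerate} if there are no $v\neq0$ and $s,t\in\R$ such that $v^T\mu_e=s+t\sigma_e^2$ for all $e$.
\end{definition}

\begin{theorem}[Linear case; RRR, Theorem 5.1]\label{thm:linear}
\leavevmode
\begin{enumerate}[leftmargin=*]
\item If $E>d$ and the environments are non-degenerate, then every feasible pair has $B=0$. Its classifier is then optimal in every possible environment.
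\item If $E\le d$ and the means $\mu_e$ are linearly independent, then some feasible pair has $\operatorname{rank}B=d+1-E$ and, in every training environment, strictly lower logistic and 0-1 risk than $h^*$.
\end{enumerate}
\end{theorem}

Definition~\ref{def:nd} is weaker than the conditions that RRR use in their proof. It holds for almost all parameters when $E\ge d+2$, and for almost all means when $E\ge d+1$ and the variances are equal. RRR also remark that the conclusion holds generically for $E=d+1$ with arbitrary variances. That remark is incorrect; Appendix~\ref{app:linear} gives a counterexample after the full proof.

\begin{proof}[Proof Sketch]
By \eqref{eq:odds}, feasibility makes $B\mu_e$ an affine function of $\sigma_e^2$, which non-degeneracy permits only for $B=0$. For part 2, project out the differences between the vectors $\mu_e/\sigma_e^2$.
\end{proof}

\section{The Breakdown of IRM in the Non-Linear Regime}

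We now allow arbitrary injective $f$ and arbitrary $\Phi$, and consider the penalized objective. The last part of the theorem uses the following assumption of RRR.

\begin{assumption}\label{ass}
For some $0\le\gamma<1$, every training environment satisfies $b^T\mu_e\ge2(1-\gamma)\|\mu_e\|^2/\sigma_e^2$.
\end{assumption}

We state the version with arbitrary variances, since it is no harder to prove.

\begin{theorem}[Non-linear case; RRR, Theorems 6.1 and D.3]\label{thm:main}
Let $\epsilon>1$, $p=\exp\{-d\min(\epsilon-1,(\epsilon-1)^2)/8\}$ and $\hat\beta=(\beta_c,b,\beta_0)$. There is a featurizer $\Phi_\epsilon$, with logit $h=\hat\beta^T\Phi_\epsilon$, such that in every training environment $e$:
\begin{enumerate}[leftmargin=*]
\item $\|\nabla_{\hat\beta}\gR^e(\Phi_\epsilon,\hat\beta)\|^2\le4p^2\big(\epsilon\sigma_e^2+\|\mu_e\|^2\big)$.
\item $h=h^*$ with probability at least $1-p$, and $h=\herm$ on all other inputs.
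\end{enumerate}
Next, take any test environment $(\mu_{E+1},\sigma_{E+1}^2)$ and $\delta>0$ with
\begin{equation}\label{eq:sep}
\|\mu_{E+1}\pm\mu_e\|\ge(\sqrt\epsilon+\delta)\,\sigma_e\sqrt d\qquad\text{for both signs and all }e\le E.
\end{equation}
Put $k=\min_{e\le E}\sigma_e^2/\sigma_{E+1}^2$, $q_0=2E\,F(-\delta\sqrt{kd})$ and $\serm^2=\sigma_c^2\|\beta_c\|^2+\sigma_{E+1}^2\|b\|^2$. In this environment:
\begin{enumerate}[leftmargin=*,start=3]
\item $h=\herm$ with probability at least $1-q_0$.
\item Suppose Assumption~\ref{ass} holds, $\mu_{E+1}=-\sum_e\alpha_e\mu_e$ with all $\alpha_e\ge0$, and $c\in\R$ satisfies
\begin{equation}\label{eq:alpha}
\sum_e\alpha_e\frac{\|\mu_e\|^2}{\sigma_e^2}\ge\frac{\|\mu_c\|^2/\sigma_c^2+|\beta_0|/2+c\,\serm}{1-\gamma}.
\end{equation}
Then the 0-1 risk of $h$ is at least $F(2c)-q_0$.
\end{enumerate}
Finally, if $d\ge2$ then $q_0\le q:=\frac{2E}{\sqrt{k\pi}\,\delta}e^{-k\delta^2}$.
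\end{theorem}

We compare each claim with its printed counterpart and then outline the proof. The counterexamples mentioned here are in Appendix~\ref{app:conditions}.

\begin{enumerate}[leftmargin=*]
\item With $\sigma_{\max}=\max_{e\le E}\sigma_e$, RRR bound the average penalty by
\begin{equation}\label{eq:old}
O\Big(p^2\Big[\epsilon d\sigma_{\max}^4e^{2\epsilon\sigma_{\max}^2}+\tfrac1E\textstyle\sum_e\|\mu_e\|^2\Big]\Big).
\end{equation}
Averaging part 1 gives \eqref{eq:old} with the constant $4\max\{1,1/(d\sigma_{\max}^2)\}$. This equals $4$ whenever $d\sigma_{\max}^2\ge1$, and in particular for the unit variances of their Theorem 6.1. As $\sigma_{\max}\to0$, no construction achieves \eqref{eq:old} with an absolute constant.
\item This claim is unchanged.
\item RRR state the claim with $q$, so ours implies theirs for every $d\ge2$. For $d=1$ the claim with $q$ is false.
\item The condition $\alpha_e\ge0$ is missing from the printed statement. The original proof uses it, and the claim is false without it. As in that proof, $\serm$ is the class-conditional standard deviation of $\herm$ at test time. Unit variances and $c=1$ give the bound $.975-q$ of their Theorem 6.1.
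\end{enumerate}

\begin{proof}[Proof Sketch]
Following RRR, let $h=h^*$ when $z_e$ lies in a ball around some $\pm\mu_e$, and let $h=\herm$ elsewhere. We take $\Phi_\epsilon$ parallel to $\hat\beta$. The gradient is then determined by the mean of a 2-Lipschitz function of the logit, and this mean is zero at $h^*$. Parts 1 and 2 thus ask for the expectations of $|h-h^*|$ and $\one\{h\ne h^*\}$. Both integrands vanish inside the balls. Outside them, the training density is at most $p$ times the density with $\sigma_e^2$ replaced by $\epsilon\sigma_e^2$. Parts 3 and 4 are one-dimensional Gaussian calculations.
\end{proof}

\section{Conclusion}

The IRM penalty of a logit is small whenever that logit is close to a calibrated one in $L^1$ of each training distribution. A predictor can therefore be changed at little cost in any region that those distributions rarely visit. In the Gaussian model, one density ratio quantifies this cost and yields the theorem of RRR.

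\appendix

\section{Results from Section~\ref{sec:linear}}
\label{app:linear}

\subsection{Proof of Theorem~\ref{thm:linear}}

\begin{proof}
\emph{Part 1.} Given $y$, the features have mean $y(A\mu_c+B\mu_e)$ and covariance $\sigma_c^2AA^T+\sigma_e^2BB^T$. The range of this covariance is that of $[A\ B]$, so it contains the mean. By \eqref{eq:odds}, a weight vector $w$ that is optimal in every environment satisfies
\[
2B\mu_e=(\sigma_c^2AA^Tw-2A\mu_c)+\sigma_e^2\,BB^Tw\qquad\text{for all }e.
\]
A nonzero row of $B$ would violate Definition~\ref{def:nd}, so $B=0$. The joint law of $(\Phi,y)$ is then the same in every possible environment.

\emph{Part 2.} Let $\nu_e=\mu_e/\sigma_e^2$, and let $P$ be the orthogonal projection whose kernel is spanned by the differences $\nu_e-\nu_1$. Then $v=P\nu_e$ does not depend on $e$. Linear independence gives $v\neq0$ and $\operatorname{rank}P=d+1-E$. Take $\Phi=(z_c,Pz_e)$. By \eqref{eq:odds} with $w=(\beta_c,2v)$, the true log-odds given $\Phi$ is $h^*+2v^Tz_e$ in every training environment. So this predictor is feasible, and it is Bayes optimal among functions of $\Phi$, which include $h^*$. Given $z_c$, the variable $v^Tz_e$ has a positive density on $\R$. With positive probability, therefore, the true log-odds strictly favors the label that $h^*$ does not predict. Both risks of $h^*$ are thus strictly larger.
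\end{proof}

\subsection{Discussion of the Non-Degeneracy Condition}

The proof in RRR uses two properties (their equations (9) and (10), and the end of Lemma C.3). First, the means span $\R^d$. Second, there are two relations $\sum_e\lambda_e\mu_e=0$, each with $\sum_e\lambda_e\ne0$, that give different values of $\rho=\sum_e\lambda_e\sigma_e^2/\sum_e\lambda_e$. These properties imply Definition~\ref{def:nd}. Indeed, if $v^T\mu_e=s+t\sigma_e^2$ for all $e$, then $s+t\rho=0$ for both values of $\rho$. Hence $s=t=0$, and so $v=0$.

Two such relations among spanning means require $E\ge d+2$. For $E=d+1$, the conclusion $B=0$ fails on an open set of parameters. Affinely independent means determine a unique pair $(v,s)$ with $v^T\mu_e=s+\sigma_e^2$ for all $e$, and the parameters giving $v\ne0$ and $s>0$ form a nonempty open set. On this set, put $r=2v/\|v\|^2$, so that $2r^T\mu_e=\|r\|^2(s+\sigma_e^2)$. By the intermediate value theorem, some $a\in\R^{d_c}$ satisfies $\sigma_c^2\|a\|^2-2a^T\mu_c=s\|r\|^2$. The scalar feature $a^Tz_c+r^Tz_e$ then satisfies \eqref{eq:odds} with $w=1$ in every training environment. It is feasible and has $B=r^T\ne0$.

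\section{Theorem~\ref{thm:main} and Discussion}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:nonlinear}

We need one lemma.

\begin{lemma}\label{lem}
Let $g\sim\gN(0,I_d)$ and $T=\{\|g\|^2>\epsilon d\}$. For every measurable $\varphi\ge0$,
\[
\E[\one_T\,\varphi(g)]\le p\;\E[\varphi(\sqrt\epsilon\,g)].
\]
\end{lemma}

\begin{proof}
At a point $u$ with $\|u\|^2>\epsilon d$, the density of $g$ divided by that of $\sqrt\epsilon\,g$ is
\[
\epsilon^{d/2}e^{-(1-1/\epsilon)\|u\|^2/2}\le e^{-d(\epsilon-1-\log\epsilon)/2}.
\]
This is at most $p$, because $\epsilon\le2\max(1,\epsilon-1)$ gives
\[
\epsilon-1-\log\epsilon=\int_1^\epsilon\frac{t-1}{t}\,dt\ge\frac{(\epsilon-1)^2}{2\epsilon}\ge\frac{\min(\epsilon-1,(\epsilon-1)^2)}4.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\gB$ be the union of the $2E$ closed balls with centers $\pm\mu_e$ and radii $\sigma_e\sqrt{\epsilon d}$. Define
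\[
h=h^*+\one\{z_e\notin\gB\}\,b^Tz_e,\qquad \Phi_\epsilon=h\,\hat\beta/\|\hat\beta\|^2,
\]
so that $\hat\beta^T\Phi_\epsilon=h$. (If $\hat\beta=0$, then $h=0$ and we take $\Phi_\epsilon=0$, which has zero gradient.) In training environment $e$, write $z_e=y\mu_e+\sigma_eg$ with $g\sim\gN(0,I_d)$ independent of $(y,z_c)$. The event $z_e\notin\gB$ is contained in $T$.

\begin{enumerate}[leftmargin=*]
\item Let $\psi(t)=t\,(S(t)-Y)$. For either value of $Y$,
\[
|\psi'(t)|\le|S(t)-Y|+|t|S'(t)\le1+|t|e^{-|t|}\le2.
\]
Also $\E\psi(h^*)=0$ by \eqref{eq:cal}. Using \eqref{eq:grad}, and then Lemma~\ref{lem} conditionally on $y$, we get
\begin{align*}
\|\hat\beta\|\,\|\nabla_{\hat\beta}\gR^e\|=\big|\E[\psi(h)-\psi(h^*)]\big|
&\le2\,\E\big[\one_T\,|b^T(y\mu_e+\sigma_eg)|\big]\\
&\le2p\;\E\big|b^T(y\mu_e+\sqrt\epsilon\,\sigma_eg)\big|
\le2p\,\|b\|\sqrt{\|\mu_e\|^2+\epsilon\sigma_e^2}.
\end{align*}
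The last step is Cauchy--Schwarz. Since $\|b\|\le\|\hat\beta\|$, the claim follows.

\item We have $h=h^*$ when $z_e\in\gB$ and $h=\herm$ otherwise. Lemma~\ref{lem} with $\varphi=1$ gives $\Pr(T)\le p$.

\item At test time, $z_e=y\mu_{E+1}+\sigma_{E+1}g$. Fix $y$ and one of the balls, and let $u$ be the unit vector pointing from $y\mu_{E+1}$ to its center. By \eqref{eq:sep}, $z_e$ can lie in that ball only if $u^Tg\ge\delta\sqrt{kd}$. A union bound gives $\Pr(z_e\in\gB)\le2E\,F(-\delta\sqrt{kd})=q_0$.

\item If $b=0$, Assumption~\ref{ass} forces all the means to vanish, contrary to \eqref{eq:sep}. So $\serm>0$. Given $y$, the margin $y\herm$ is Gaussian with variance $\serm^2$. By Assumption~\ref{ass}, $\alpha_e\ge0$ and \eqref{eq:alpha}, its mean is
\[
\frac{2\|\mu_c\|^2}{\sigma_c^2}+y\beta_0-\sum_e\alpha_e\,b^T\mu_e\le-2c\,\serm.
\]
Thus $\herm$ errs with probability at least $F(2c)$. By part 3, $h$ errs with probability at least $F(2c)-q_0$.
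\end{enumerate}
For $d\ge2$, the standard bound $F(-t)\le e^{-t^2/2}/(t\sqrt{2\pi})$ for $t>0$ gives $q_0\le2E\,F(-\delta\sqrt{2k})\le q$.
\end{proof}

\subsection{Discussion of the Featurizer and Conditions}
\label{app:conditions}

Nothing in this subsection is needed for the proof above.

\paragraph{The original featurizer.}
The lemma also handles the featurizer of RRR. With a constant feature for the intercept, this is $(z_c,\ \one\{z_e\notin\gB\}z_e,\ 1)$, and it has the same logit $h$. Subtract $\E[(S(h^*)-Y)(z_c,0,1)]=0$ from \eqref{eq:grad}. The integrand now vanishes outside $T$. On $T$, its three blocks are $z_c$, $z_e$ and $1$, each multiplied by a scalar in $[-1,1]$. Pairing each block with a unit vector and applying Lemma~\ref{lem} gives
\[
\|\nabla_{\hat\beta}\gR^e\|^2\le p^2\big(\epsilon\sigma_e^2+\|\mu_e\|^2+\sigma_c^2+\|\mu_c\|^2+1\big).
\]
Taking $\Phi_\epsilon$ parallel to $\hat\beta$ serves only to remove the last three terms.

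\medskip
The following examples apply to every choice of featurizer. For the first two, let $\bar\mu=\frac1E\sum_e\mu_e$. The convex objective defining $b$ has gradient $-\E|S(h^*)-Y|\,\bar\mu$ at the origin, so $b^T\bar\mu>0$ whenever $\bar\mu\ne0$. Below, $u$ is a fixed unit vector.

\paragraph{The printed $q$ requires $d\ge2$.}
Let $d=1$, with unit variances and $\bar\mu\ne0$, so that $b\neq0$. Any predictor satisfying part 2 has $h=h^*\ne\herm$ on a bounded set of latents of positive Lebesgue measure. As $\mu_{E+1}=L\to\infty$, that set has test probability at least $e^{-L^2/2-O(L)}$. But \eqref{eq:sep} holds with $\delta=L-O(1)$, for which $q=e^{-L^2+O(L)}$ is smaller.

\paragraph{Part 4 fails for signed coefficients.}
Take unit variances, $E=2$, $\mu_1=u$ and $\mu_2=2u$. Since $b^Tu>0$, Assumption~\ref{ass} holds for $\gamma$ close to $1$. For every $t$, the test mean $Lu$ is represented by $(\alpha_1,\alpha_2)=(-L-2t,\ t)$. The left side of \eqref{eq:alpha} is $2t-L$, so \eqref{eq:alpha} holds with $c=1$ for large $t$. Yet as $L\to\infty$, both $q$ and the 0-1 risk of $\herm$ tend to zero. By part 3, so does the 0-1 risk of $h$.

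\paragraph{The constant in \eqref{eq:old} is not absolute for vanishing variances.}
Fix $d\ge2$ and $\epsilon$, and take $\mu_c=0$ and $\eta=1/2$, so that $h^*=0$. Let $(\mu_1,\sigma_1)=(0,1/n)$, and add $n$ environments with $(\mu_e,\sigma_e)=(u/n^2,1/n^2)$. The expression in \eqref{eq:old} is then $O(n^{-4})$.

A component of $b$ orthogonal to $u$ only adds independent noise, so $b=ntu$ for some $t$. With $\ell(s)=\log(1+e^{-s})$ and $\xi=u^Tg$, this $t$ minimizes the convex function
\[
G(t)=\E\ell(t\xi)+n\,\E\ell\big(t(1+\xi)/n\big).
\]
As $n\to\infty$, $G'(1)\to\E[\xi\ell'(\xi)]-\frac12=\E\ell''(\xi)-\frac12\le-\frac14$. Hence $t\ge1$ for large $n$.

Now take any featurizer satisfying part 3. Let $\sigma_{E+1}\to0$ at each test mean outside $\gB$. Then $q\to0$, and Lebesgue differentiation shows that $h=\herm$ almost everywhere on $\{z_e\notin\gB\}$. In environment 1, this gives $h=t\xi$ on the event $\|g\|>R:=1+\sqrt{\epsilon d}$. In that environment $y$ is independent of $x$. Since $s(S(s)-\frac12)\ge0$ for all $s$, and $t\ge1$,
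\[
\hat\beta^T\nabla_{\hat\beta}\gR^1=\E\big[h\,(S(h)-\tfrac12)\big]\ge t\,\E\big[\one\{\|g\|>R\}\,\xi\,(S(\xi)-\tfrac12)\big]=:t\kappa,
\]
where $\kappa>0$ does not depend on $n$. As $\|\hat\beta\|=nt$, we get $\|\nabla_{\hat\beta}\gR^1\|\ge\kappa/n$. The average penalty is therefore at least $\kappa^2/(n^2(n+1))$, which is not $O(n^{-4})$.

\end{document}
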